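\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,total={6.5in,8.8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\renewcommand{\div}{\operatorname{div}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\dd}{\,\mathrm d}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Identifying a mean field game from one sensor]{One density sensor identifies an analytic viscous mean field game with a random initial population}
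\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Inverse problems for mean field games (MFGs) ask what the motion of a population reveals about the costs of its agents. We show that the density of one equilibrium, recorded without noise at one point during an arbitrarily short time, can determine the whole game. We work on the torus of dimension $d\ge2$ with positive viscosity. The Hamiltonian is superlinear and analytic in the momentum, with positive definite Hessian. The running cost is local and analytic in the density, with positive derivative. Both are only required to be smooth in space. The initial density is known, and is a smooth positive profile multiplied by an arbitrarily weak log-Gaussian Mat\'ern fluctuation of high but finite regularity. Almost surely, and simultaneously for all such games, the record determines the viscosity and, up to an explicit equivalence that leaves all strategies unchanged, the Hamiltonian, the running cost, and the terminal cost. If the Hamiltonian is known, both costs are determined up to additive constants in every dimension $d\ge1$. The proof continues the equilibrium to complex times, where the fluctuations travel along straight rays, and separates the rays by correlation. No stability estimate is claimed.
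\end{abstract}

\maketitle

\noindent\textbf{Keywords:} mean field games, inverse problems, identifiability, single measurement, Gaussian fields

\section{Introduction}

In this paper, we prove an identifiability theorem for time-dependent mean field games (MFGs) observed at a single point. MFGs, introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e, and Caines \cite{HMC}, model Nash equilibria among very many small agents. On the torus $\T^d=\R^d/\Z^d$, an equilibrium solves
\begin{equation}\label{eq:mfg}
\begin{cases}
-\partial_tu-\nu\Delta u+H(x,Du)=F(x,m), & (x,t)\in\T^d\times(0,T),\\
\partial_tm-\nu\Delta m-\div\bigl(m\,D_pH(x,Du)\bigr)=0, & (x,t)\in\T^d\times(0,T),\\
m(x,0)=m_0(x),\quad u(x,T)=u_T(x), & x\in\T^d.
\end{cases}
\end{equation}
Here $m$ is the density, $u$ is the value function, and $-D_pH(x,Du)$ is the optimal velocity. A common running cost is $F(x,m)=f(m)+V(x)$, with a coupling $f$ and a spatial cost $V$.

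Yan, Yang, and Zhang \cite{YYZ} recently proposed a bilevel method that reconstructs $V$ from scattered observations of $V$ and of the density of one equilibrium, when $\nu$, $H$, $f$, $m_0$, and $u_T$ are given. They suggest the recovery of the Hamiltonian and the coupling as a next step. Their work leaves open a question on which every such reconstruction depends: do partial observations of one equilibrium determine the model? The difficult case is that of sensors confined to a small part of the domain, because the equations cannot then be evaluated where the costs are sought.

We consider the extreme case of one sensor. The data are the values $m(x_*,t)$ at a fixed point $x_*$, for $t$ in a short interval. They form a function of one variable, whereas $V$, $F$, and $H$ are functions of $d$, $d+1$, and $2d$ variables. For some initial densities uniqueness does fail. For instance, if $m_0\equiv1$, the sensor cannot distinguish a game from its reflection through $x_*$. We show that an arbitrarily weak random fluctuation of the initial density, once known, removes every ambiguity that affects the behavior of the agents.

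The mechanism is the following. In real time, a fluctuation $e^{i\xi\cdot x}$ is damped by the factor $e^{-\nu t|\xi|^2}$. In imaginary time, it would travel with velocity $2\nu\xi$. Equilibria are analytic in time, and we continue them to a small disc that touches the imaginary axis at $t=0$. The boundary of this disc contains times with imaginary part of order $|\xi|^{-1}$ and real part of order $|\xi|^{-2}$. At those times the fluctuation has travelled a distance of order one and has been damped only by a bounded factor. Its amplitude records the strategies of the agents along the ray. Rays from all directions reach the sensor together, but their random coefficients are independent, so correlation with the initial data separates them.

Our results concern games with $\nu>0$ that are analytic in $(p,m)$, convex in $p$, and monotone in $m$, in the sense of Assumption~\ref{ass:game}. The initial density is random as in Assumption~\ref{ass:m0}, and the observations are exact. The contributions are as follows.
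\begin{enumerate}
\item \emph{Identification of the whole game.} For $d\ge2$, almost surely, one sensor determines $\nu$, and it determines $H$, $F$, and $u_T$ up to the equivalence \eqref{eq:gauge}. No observation of densities or velocities can resolve that equivalence. The exceptional null set does not depend on the games, and neither small data nor a short horizon is required. See Theorem~\ref{thm:main}.
\item \emph{Identification of the spatial cost.} If the Hamiltonian is known, as in \cite{YYZ}, then for every $d\ge1$ one sensor almost surely determines $f$ and an arbitrary smooth $V$ up to constants, together with the density and the strategies everywhere. See Corollary~\ref{cor:V}.
\end{enumerate}

\subsection{Related Work on Inverse Problems for MFGs}

Numerical methods for inverse MFGs include \cite{DLOY,YYZ}, and \cite{Ren} reviews the theory. Two groups of uniqueness theorems are closest to ours. The first uses many equilibria. Liu, Mou, and Zhang \cite{LMZ} recover costs that are analytic in $m$ by varying the initial density and measuring the initial value function. The second uses one equilibrium and Carleman estimates. Klibanov \cite{K23} recovers a spatial coefficient, and Imanuvilov, Liu, and Yamamoto \cite{ILY} recover spatial source factors in the linearized system. Both use lateral data and snapshots of $u$ and $m$ on the entire domain at an intermediate time. These results give stability and need no analyticity, but they require observations throughout the region where the unknown function is sought. For linear-quadratic games, identification from mean field trajectories is studied in \cite{LaLa}. To our knowledge, no earlier theorem recovers an arbitrary smooth spatial cost in \eqref{eq:mfg} from the density of one equilibrium at one point.

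For scalar parabolic equations in one dimension, recovery from measurements at a point is classical \cite{Pierce,RC}. In higher dimensions, Klibanov \cite{K92} and Imanuvilov and Yamamoto \cite{IY} recover a potential in a linear heat equation from the initial value and data on a large part of a boundary. They transform the problem into a wave equation, and our use of complex time serves a similar purpose. The idea that one realization of a random input can replace infinitely many experiments appears in the work of Helin, Lassas, and Oksanen \cite{HLO} on the linear wave equation with a white noise boundary source. Averaging over high frequencies in one realization is also used in \cite{LPS}. Here the randomness lies in the initial state, the output is read at one point, and the system is nonlinear and forward-backward.

We also draw on analyticity in time for parabolic equations \cite{Henry}, the relation between quadratic MFGs and Schr\"odinger equations \cite{SGU}, geometric optics \cite{Lax}, and Bony's principle that the high frequencies of a nonlinear expression depend almost linearly on those of its argument \cite{Bony}. The versions that we need are proved below.

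\subsection{Organization}

Section~\ref{sec:main} formulates the problem and states the main theorem. Section~\ref{sec:complex} studies equilibria in complex time. Section~\ref{sec:corr} extracts information from the sensor by correlation, and Section~\ref{sec:concl} lists open questions. The proofs are given in Appendix~\ref{app}.

\section{Identifiability from One Sensor}\label{sec:main}

This section specifies the games and initial densities, describes the unavoidable ambiguity, and states the main result. We write $m(t)$ for $m(\cdot,t)$, and similarly for other functions.

\subsection{The Inverse Problem}

\begin{assumption}[Admissible games]\label{ass:game}
The viscosity $\nu$ is positive, and the real functions $H\in C^\infty(\T^d\times\R^d)$ and $F\in C^\infty(\T^d\times(0,\infty))$ have the following properties.
\begin{itemize}
\item Analyticity. There are open sets $\R^d\subset\mathcal O\subset\C^d$ and $(0,\infty)\subset\mathcal O'\subset\C$ such that $H$ and $F$ extend to smooth functions on $\T^d\times\mathcal O$ and $\T^d\times\mathcal O'$, holomorphic in the second argument.
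\item Convexity. The matrix $D_p^2H$ is positive definite on $\T^d\times\R^d$, and $H(x,p)/|p|\to\infty$ as $|p|\to\infty$.
\item Monotonicity. We have $\partial_mF>0$ on $\T^d\times(0,\infty)$.
\end{itemize}
\end{assumption}

For example, one may take $H=|p|^2/2$ and $F=m^a+V(x)$ with $a>0$, or $F=\ln m+V(x)$, for any smooth $V$. An \emph{equilibrium} is a solution of \eqref{eq:mfg} with $u,m\in C^{2,1}(\T^d\times[0,T])$ and $m>0$. As in \cite{YYZ}, we take the existence of the observed classical solution as given.

Let $c_\xi$, $\xi\in2\pi\Z^d\setminus\{0\}$, be standard complex Gaussian variables, independent apart from the relation $c_{-\xi}=\overline{c_\xi}$. Sums over frequencies always run over this index set. The mean-zero Mat\'ern field of order $q$ is
\begin{equation}\label{eq:G}
G(x)=\sum_\xi\widehat G(\xi)e^{i\xi\cdot x},\qquad \widehat G(\xi)=(1+|\xi|^2)^{-q/2}c_\xi .
\end{equation}

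\begin{assumption}[Initial density]\label{ass:m0}
We have $q\ge100d$ and $m_0=\bar m\,e^{\varepsilon G}$, where $\varepsilon>0$ and $\bar m\in C^\infty(\T^d)$ is positive.
\end{assumption}

The constant that normalizes the mass is included in $\bar m$. The bound on $q$ has not been optimized.

\begin{problem}[One-sensor inverse problem]\label{prob}
Let $x_*\in\T^d$, and let $I\subset(0,T)$ have an accumulation point in $(0,T)$. Given $m_0$ and the values $m(x_*,t)$, $t\in I$, of one equilibrium, determine $\nu$, $H$, $F$, and $u_T$.
\end{problem}

Agents do not react to a change in the unit of cost, nor to the addition of a total derivative to the cost. The second invariance is known in reinforcement learning as reward shaping \cite{NHR}. Accordingly, we call two games with the same viscosity \emph{equivalent} if there are $\kappa>0$, $c\in\R$, and $\psi\in C^\infty(\T^d)$ such that, for all $(x,p,m)$,
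\begin{equation}\label{eq:gauge}
\begin{gathered}
H_2\bigl(x,\kappa p+D\psi(x)\bigr)-F_2(x,m)=\kappa\bigl(H_1(x,p)-F_1(x,m)\bigr)+\nu\Delta\psi(x)+c,\\
u_{2,T}=\kappa u_{1,T}+\psi+cT .
\end{gathered}
\end{equation}
Substitution shows that $(u,m)$ is an equilibrium of the first game if and only if $(\kappa u+\psi+ct,m)$ is an equilibrium of the second. The optimal velocities agree. Thus equivalent games make the same predictions for every initial population.

\subsection{The Main Result}

\begin{theorem}[One sensor determines the game]\label{thm:main}
Fix $d\ge1$, $q\ge100d$, and $x_*\in\T^d$. Almost every realization of $G$ has the following property.

Let $m_0$ be as in Assumption~\ref{ass:m0}, let $T>0$, and let $I$ be as in Problem~\ref{prob}. For $i=1,2$, let $(\nu_i,H_i,F_i)$ satisfy Assumption~\ref{ass:game}, and let $(u_i,m_i)$ be a corresponding equilibrium with initial density $m_0$ and terminal cost $u_{i,T}$. Assume that $d\ge2$ or that $H_1=H_2$. If
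\[
m_1(x_*,t)=m_2(x_*,t)\qquad\text{for all }t\in I,
\]
then $\nu_1=\nu_2$, the games are equivalent, and
\[
m_2=m_1,\qquad u_2=\kappa u_1+\psi+ct\qquad\text{on }\T^d\times[0,T].
\]
If $H_1=H_2$, then $\kappa=1$ and $\psi$ is constant.
\end{theorem}

The realization of $G$ is chosen before the games. Hence the theorem also applies to a competing model that was fitted to the data and depends on $G$.

\begin{corollary}[Recovery of the spatial cost]\label{cor:V}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that $H_1=H_2$, that $F_i=f_i(m)+V_i(x)$, and that the records agree. Then $V_1-V_2$, $f_1-f_2$, and $u_{1,T}-u_{2,T}$ are constant, $m_1=m_2$, and $Du_1=Du_2$.
\end{corollary}

Indeed, \eqref{eq:gauge} then reduces to $F_1-F_2=c$. In the setting of \cite[Problem~2]{YYZ}, where $f$ and $u_T$ are known, one exact value of $V$ fixes the remaining constant.

\begin{remark}[The role of the hypotheses]
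The theorem is false for general $m_0$. Let $x_*=0$, let $m_0$ be even, and take $H=|p|^2/2$. The costs $(V(x),u_T(x))$ and $(V(-x),u_T(-x))$ give the same record, but are not equivalent unless $V$ is even. The coupling is also needed in order to identify $H$. If $F=0$ and $u_T=0$, then every Hamiltonian with $H(x,0)=0$ and $D_pH(x,0)=0$ gives $u=0$ and the same density.
\end{remark}

\section{Equilibria in Complex Time}\label{sec:complex}

In this section we fix one admissible game and one equilibrium $U=(u,m)$. Replacing $t$ by $\nu t$ and $(H,F)$ by $(H,F)/\nu$, we assume that $\nu=1$. We use the integers
\begin{equation}\label{eq:param}
s=d+4,\quad k=\lfloor q\rfloor-d-1,\quad J=\lfloor q/4\rfloor,\quad M=\lfloor q/3\rfloor,\quad N=10\lceil q\rceil+20 .
\end{equation}
By the Borel--Cantelli lemma, almost surely
\begin{equation}\label{eq:cxi}
|c_\xi|\le C|\xi|^{1/2}\qquad\text{for all }\xi .
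\end{equation}
We assume this from now on. It implies that $G$ and $m_0$ belong to $H^k(\T^d)$. Constants may depend on the game, the equilibrium, the realization, and the radius $r$ below, but not on the frequencies $\xi$ and $\lambda$.

\subsection{Extension to a Disc}

Let $X^j=H^{j+1}(\T^d;\C)\times H^j(\T^d;\C)$. We write the MFG equations as
\begin{equation}\label{eq:abs}
\partial_tu=-\Delta u+\cN_1(U),\qquad \partial_tm=\Delta m+\cN_2(U),
\end{equation}
where $\cN_1(U)=H(x,Du)-F(x,m)$ and $\cN_2(U)=\div(mD_pH(x,Du))$. Consider the disc and its upper boundary arc
\[
\mathbb D_r=\{t\in\C:|t-r|<r\},\qquad \gamma(\sigma)=\gamma_r(\sigma)=r(1-e^{-i\sigma/r}),\quad 0\le\sigma\le\pi r .
\]
Note that
\begin{equation}\label{eq:gamma}
\gamma(\sigma)=i\sigma+\frac{\sigma^2}{2r}+O(\sigma^3),\qquad \Re\gamma(\sigma)\ge\frac{2\sigma^2}{\pi^2r}.
\end{equation}
Besides extending $U$, the next proposition embeds it in a family of auxiliary solutions in which the initial density varies and $u(2r)$ is frozen.

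\begin{proposition}[Holomorphic extension]\label{prop:ext}
The map $t\mapsto U(t)\in X^s$ is real analytic on $(0,T)$. For every sufficiently small $r>0$, there is a bounded holomorphic map $\varphi\mapsto U[\varphi]=(u[\varphi],m[\varphi])$, from a ball about $0$ in $H^s(\T^d;\C)$ to the space of bounded holomorphic functions $\mathbb D_r\to X^s$, with the following properties.
\begin{enumerate}
\item $U[\varphi]$ solves \eqref{eq:abs} in $\mathbb D_r$ and extends continuously to $\overline{\mathbb D_r}$ in $X^{s-1}$. Moreover, $m[\varphi](0)=m_0e^\varphi$ and $u[\varphi](2r)=u(2r)$.
\item $U[0]=U$ on $[0,2r]$, and $U[\varphi]$ is real on $[0,2r]$ when $\varphi$ is real.
\item For all integers $s\le j\le s+2N$,
\begin{equation}\label{eq:tame}
\sup_{\mathbb D_r}\|U[\varphi]\|_{X^j}\le C\bigl(1+\|m_0e^\varphi\|_{H^j}\bigr).
\end{equation}
\end{enumerate}
\end{proposition}

We keep the notation $U$ for the extension $U[0]$.

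\subsection{The Response to a Plane Wave}

Set
\[
b=D_pH(x,Du),\qquad B=m\,D_p^2H(x,Du),\qquad F_m=\partial_mF(x,m).
\]
The derivative $(w_\xi,\mu_\xi)$ of $U[\varphi]$ at $\varphi=0$ in the direction $e^{i\xi\cdot x}$ solves
\begin{equation}\label{eq:lin}
\begin{aligned}
\partial_tw&=-\Delta w+b\cdot Dw-F_m\mu, & w(2r)&=0,\\
\partial_t\mu&=\Delta\mu+\div(b\mu+BDw), & \mu(0)&=m_0e^{i\xi\cdot x}.
\end{aligned}
\end{equation}
We describe it on the arc in the variables $h=1/|\xi|$, $\omega=\xi/|\xi|$, and $\tau=|\xi|\sigma$. Let
\[
\mathcal T=\partial_\tau+2\omega\cdot D+\omega\cdot b(x,0).
\]

\begin{proposition}[Geometric optics on the arc]\label{prop:wkb}
For every sufficiently small $r$, there are polynomials in $h$,
\[
a=\sum_{j=0}^Jh^ja_j(x,\tau,\omega),\qquad z=\sum_{j=0}^Jh^jz_j(x,\tau,\omega),
\]
whose coefficients are of class $C^{M+1}$ on $\T^d\times[0,\infty)\times\mathbb S^{d-1}$, with derivatives of order at most $M+1$ bounded by $Ce^{C\tau}$, such that
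\begin{equation}\label{eq:wkb}
\sup_{0\le\sigma\le\pi r}\Bigl\|(w_\xi,\mu_\xi)(\gamma(\sigma))-e^{i\xi\cdot x-\gamma(\sigma)|\xi|^2}(h^2z,a)\Bigr\|_{X^{s-1}}\le C|\xi|^{s-J}.
\end{equation}
At $\tau=0$ we have $a_j=0$ for $j\ge1$. The first coefficients satisfy
\begin{gather}
a_0=m_0(x-2\tau\omega)\exp\Bigl(-\int_0^\tau\omega\cdot b(x-2\tau'\omega,0)\dd\tau'\Bigr),\qquad z_0=\tfrac12F_m(0)\,a_0,\label{eq:a0}\\
i\,\mathcal Ta_1=\Bigl(\tau\,\omega\cdot\partial_tb(0)+\tfrac12F_m(0)\,B(0)\omega\cdot\omega\Bigr)a_0+\frac\tau r\,\partial_\tau a_0-\Delta a_0-\div\bigl(b(0)a_0\bigr).\label{eq:a1}
\end{gather}
\end{proposition}

Thus $a_0$ records the initial strategies along a ray, and $a_1$ records their rate of change.

\section{Reading the Sensor by Correlation}\label{sec:corr}

The sensor receives all plane waves at once, after they have interacted nonlinearly. This section shows that their amplitudes can still be recovered. The law of $G$ is translation invariant, so we take $x_*=0$. The frequency scale $\lambda$ runs through the powers of $2$, and $\Lambda=\lambda^{9/10}$.

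\subsection{Symbols}

\begin{definition}[Symbol of a function]\label{def:symbol}
Let $\ell\in\{0,1\}$. A function $S$ on $[0,\pi r]$ has the \emph{temporal symbol} $\alpha(\tau,\omega,h)$ of order $\ell$ if, uniformly in $\sigma$ and for all large $\lambda$,
\begin{equation}\label{eq:tsym}
S(\sigma)=S_\lambda(\sigma)+\sum_{|\xi|>\Lambda}\frac{\widehat G(\xi)}{|\xi|^{\ell}}\,e^{-\gamma(\sigma)|\xi|^2}\alpha\Bigl(|\xi|\sigma,\frac\xi{|\xi|},\frac1{|\xi|}\Bigr)+O(\lambda^{-q-2}),
\end{equation}
where $\|\partial_\sigma^nS_\lambda\|_\infty\le C\Lambda^{2n}$ for $n\le N$. A function $S$ on $\T^d$ has the \emph{spatial symbol} $\alpha(x,\omega,h)$ of order $\ell$ if, uniformly in $x$ and for all large $\lambda$,
\begin{equation}\label{eq:xsym}
S(x)=S_\lambda(x)+\sum_{|\xi|>\Lambda}\frac{\widehat G(\xi)}{|\xi|^{\ell}}\,e^{i\xi\cdot x}\alpha\Bigl(x,\frac\xi{|\xi|},\frac1{|\xi|}\Bigr)+O(\lambda^{-q-2}),
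\end{equation}
where $\|D^nS_\lambda\|_\infty\le C\Lambda^n$ for $n\le N$. In both cases $\alpha$ must be a polynomial in $h$ with $C^M$ coefficients. In the temporal case, their derivatives of order at most $M$ must be bounded by $Ce^{C\tau}$.
\end{definition}

Symbols of the same kind, order, and radius can be subtracted. If a symbol $\alpha$ of order $0$ vanishes at $h=0$, then $\alpha/h$ is a symbol of order $1$ of the same function. We write $\nabla_h=i\omega+hD$.

\begin{proposition}[Symbols of an equilibrium]\label{prop:sym}
Let $r$ be sufficiently small.
\begin{enumerate}
\item The function $\sigma\mapsto m(0,\gamma(\sigma))$ has the temporal symbol $\varepsilon a|_{x=0}$ of order $0$.
\item Let $(u_1,m_1)$ and $(u_2,m_2)$ be equilibria of two admissible games with viscosity $1$ and initial density $m_0$, and let $z^{(1)},z^{(2)}$ be their amplitudes. If $\Phi(x,m,p_1,p_2)$ is smooth on $\T^d\times(0,\infty)\times\R^{2d}$, then $\Phi(x,m_0,Du_1(0),Du_2(0))$ has the spatial symbol
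\begin{equation}\label{eq:Phisym}
\varepsilon\Bigl(m_0\,\partial_m\Phi+h\,D_{p_1}\Phi\cdot\nabla_hz^{(1)}+h\,D_{p_2}\Phi\cdot\nabla_hz^{(2)}\Bigr)\Big|_{\tau=0}
\end{equation}
of order $0$. The derivatives of $\Phi$ are evaluated at $(x,m_0,Du_1(0),Du_2(0))$.
\end{enumerate}
\end{proposition}

\subsection{A Uniform Law of Large Numbers}

The amplitudes depend on $G$ through the equilibrium. We therefore need a law of large numbers that holds for all amplitudes at once. The two cases are treated together with the notation
\[
\begin{array}{llll}
\text{temporal case:}& Y=(0,\infty), & \Theta(y,\xi)=-y|\xi|^2/\lambda, & \rho>0,\\[2pt]
\text{spatial case:}& Y=\T^d, & \Theta(y,\xi)=y\cdot\xi, & \rho=1.
\end{array}
\]
The parameter $\rho$ will be the ratio of two viscosities. Fix a countable family of functions $\chi\in C_c^\infty(Y\times\{1<|\eta|<2\})$ such that no nonzero continuous function on this set is orthogonal to all of them. The signals will be correlated with
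\[
K_\lambda^\chi(y)=\sum_{\xi'}\overline{c_{\xi'}}\,\chi(y,\xi'/\lambda)\,e^{-i\Theta(y,\xi')}.
\]

\begin{lemma}[Uniform law of large numbers]\label{lem:lln}
Almost surely, the following holds in both cases and for all $\chi$ and $\rho$. If $A_\lambda\to A$ in $C^{2d+2}$, with supports in a fixed compact subset of $Y\times(\R^d\setminus\{0\})$, then
\begin{equation}\label{eq:lln}
\lambda^{-d}\int_YK^\chi_\lambda(y)\sum_\xi c_\xi A_\lambda(y,\xi/\lambda)e^{i\rho\Theta(y,\xi)}\dd y\longrightarrow\frac{\mathbf 1_{\{\rho=1\}}}{(2\pi)^d}\iint A\chi\dd y\dd\eta .
\end{equation}
\end{lemma}

We call a realization \emph{typical} if it satisfies \eqref{eq:cxi} and the conclusion of Lemma~\ref{lem:lln}. This is the event of probability one in Theorem~\ref{thm:main}. The rest of the argument is deterministic.

\begin{proposition}[Detection of symbols]\label{prop:detect}
Let $G$ be typical.
\begin{enumerate}
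\item If the zero function has a temporal or spatial symbol $\alpha$ of order $0$ or $1$, then $\alpha|_{h=0}=0$.
\item Let $S$ and $\widetilde S$ have temporal symbols $\alpha$ and $\widetilde\alpha$ of order $0$, for the radii $r$ and $\rho r$, respectively. If $S(\sigma)=\widetilde S(\rho\sigma)$ for all $\sigma$ and $\alpha|_{h=0}\not\equiv0$, then $\rho=1$.
\end{enumerate}
\end{proposition}

These tools give information on $H$ and $F$ only at the values taken by $Du(0)$ and $m_0$. The next lemma extends it to all values. It says that these two fields are too irregular to satisfy any analytic relation with smooth coefficients.

\begin{lemma}[Absence of analytic relations]\label{lem:rigid}
Let $G$ be typical, and consider the setting of Proposition~\ref{prop:sym}(2).
\begin{enumerate}
\item If $\Phi(x,m_0,Du_1(0),Du_2(0))\equiv0$, then at the same arguments
\[
\partial_m\Phi=0,\qquad \partial_mF_1\,D_{p_1}\Phi+\partial_mF_2\,D_{p_2}\Phi=0 .
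\]
\item Let $\Phi(x,m,p)$ be smooth, and real analytic in $(m,p)\in(0,\infty)\times\R^d$ for each $x$. If $\Phi(x,m_0,Du_1(0))\equiv0$, then $\Phi\equiv0$.
\end{enumerate}
\end{lemma}

\section{Conclusion}\label{sec:concl}

For the viscous games of Assumption~\ref{ass:game} and almost every initial density of Assumption~\ref{ass:m0}, we showed that the exact record of one sensor determines the game up to equivalence when $d\ge2$. When the Hamiltonian is known, it determines the costs up to constants in every dimension. In this setting, confining the observations to a small region causes no loss of identifiability.

The proof uses analytic continuation and arbitrarily high frequencies, so it gives no guarantee for noisy data. It remains to find the modulus of stability and its dependence on the number of sensors. First-order games, nonlocal couplings, unknown initial densities, and unknown Hamiltonians in one dimension are not covered.

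\appendix
\section{Proofs of the Main Results}\label{app}

We use two standard facts. The first is the Moser estimate \cite[Chapter~13]{Taylor}. If $\Psi(x,v)$ is smooth and $v$ takes values in a fixed compact subset of its domain, then $\|\Psi(\cdot,v)\|_{H^j}\le C_j(1+\|v\|_{H^j})$ for real $j\ge0$. Hence, while $(Du,m)$ stays in such a set,
\begin{equation}\label{eq:moser}
\|\cN(U)\|_{X^{j-1}}\le C_j\bigl(1+\|U\|_{X^j}\bigr).
\end{equation}
The second is that a centered quadratic polynomial $Z$ in Gaussian variables satisfies $\E|Z|^4\le C(\E|Z|^2)^2$ with a universal constant \cite[Chapter~5]{Janson}. We also note that, by Fourier series, for $\Re\zeta>0$,
\begin{equation}\label{eq:heat}
\|e^{\zeta\Delta}\|_{H^j\to H^j}\le1,\qquad \|e^{\zeta\Delta}\|_{H^{j-1}\to H^j}\le1+(\Re\zeta)^{-1/2}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:ext}]
\textbf{Step 1: Regularity in real time.}
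Interior Schauder estimates, applied alternately to the two equations, show that $U$ is smooth on $\T^d\times(0,T)$. On $[0,T/2]$ we use Duhamel's formula, forward from $m_0\in H^k$ and backward from the smooth function $u(T/2)$. The heat semigroup gains $3/2$ derivatives with the integrable bound $Ct^{-3/4}$. By \eqref{eq:moser}, boundedness in $X^j$ therefore implies continuity in $X^{j+1/2}$ as long as $j+1/2\le k$. Starting from $j=1$, we obtain $U\in C([0,T);X^s)$.

\smallskip\noindent\textbf{Step 2: A contraction on the disc.}
Since $s>d/2$, there is $\delta>0$ such that $\cN:X^s\to X^{s-1}$ is holomorphic and bounded on the ball of radius $2\delta$ about $U(0)$. It is then Lipschitz on the ball of radius $\delta$. Consider holomorphic functions $\widetilde U$ on $\mathbb D_r$ with values in the closed ball of radius $\delta$. Map such a function to the pair
\begin{equation}\label{eq:duhamel}
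\begin{aligned}
&e^{(2r-t)\Delta}u(2r)-\int_t^{2r}e^{(t'-t)\Delta}\cN_1(\widetilde U(t'))\dd t',\\
&e^{t\Delta}(m_0e^\varphi)+\int_0^te^{(t-t')\Delta}\cN_2(\widetilde U(t'))\dd t',
\end{aligned}
\end{equation}
where the integrals follow straight segments. In $\mathbb D_r$ we have $|t|^2<2r\Re t$, and the same inequality holds for $2r-t$. By \eqref{eq:heat}, the second integral operator gains one derivative with norm at most
\[
|t|\int_0^1\Bigl(1+\bigl((1-\theta)\Re t\bigr)^{-1/2}\Bigr)\dd\theta\le2r+2\sqrt{2r}.
\]
The first obeys the same bound. Parametrizing the segments by $\theta\in(0,1)$ also shows that both integrals are holomorphic in $t$.

By Step 1 and strong continuity of the semigroup, the free terms in \eqref{eq:duhamel} lie within $\delta/2$ of $U(0)$ when $r$ and $\|\varphi\|_{H^s}$ are small. The map is then a contraction for the supremum norm. Its fixed point $U[\varphi]$ is a uniform limit of iterates that are holomorphic in $\varphi$, so it is holomorphic in $\varphi$.

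On the diameter, \eqref{eq:duhamel} is the usual Duhamel formula. Thus \eqref{eq:abs} holds there, and it holds in $\mathbb D_r$ by the identity theorem. Uniqueness for the same contraction on the diameter gives (2). By \eqref{eq:abs}, $\partial_tU[\varphi]$ is bounded in $X^{s-2}$. Interpolation with the bound in $X^s$ gives uniform continuity in $X^{s-1}$, which proves (1). The same construction on a small disc centered at any $t_1\in(0,T)$, with the ball centered at $U(t_1)$, proves analyticity on $(0,T)$.

\smallskip\noindent\textbf{Step 3: Higher norms.}
The constants $C_j$ in \eqref{eq:moser} do not depend on $r$. Choose $r$ so small that, for $s\le j\le s+2N$, the integral terms have norm at most $\frac12(1+\sup\|\widetilde U\|_{X^j})$ in $X^j$. The free terms have norm at most $\|u(2r)\|_{H^{j+1}}+\|m_0e^\varphi\|_{H^j}$, and $u(2r)$ is smooth. Hence the iterates that start from the free terms satisfy \eqref{eq:tame} uniformly, and so does their limit.
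\end{proof}

We record a consequence of \eqref{eq:abs} for later use. By induction, $\partial_t^n(Du,m)$ is a finite sum of terms
\begin{equation}\label{eq:timeder}
\Psi(x,Du,m)\prod_iD^{\beta_i}v_i,\qquad \sum_i|\beta_i|\le2n,
\end{equation}
where $\Psi$ is smooth and each $v_i$ is a component of $(Du,m)$. The same holds for $U[\varphi]$.

\begin{proof}[Proof of Proposition~\ref{prop:wkb}]
\textbf{Step 1: The amplitude equations.}
On the arc, $\partial_t=-ie^{ih\tau/r}h^{-1}\partial_\tau$. Substituting $(w,\mu)=e^{i\xi\cdot x-t|\xi|^2}(h^2z,a)$ into \eqref{eq:lin}, and multiplying the equation for $\mu$ by $h$, gives
\begin{equation}\label{eq:amp}
\begin{aligned}
-ie^{ih\tau/r}\partial_\tau a&=2i\omega\cdot Da+h\Delta a+\nabla_h\cdot(ba)+h\nabla_h\cdot(B\nabla_hz),\\
2z&=F_ma+h\bigl(-ie^{ih\tau/r}\partial_\tau z+2i\omega\cdot Dz+h\Delta z-b\cdot\nabla_hz\bigr).
\end{aligned}
\end{equation}
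The coefficients $b$, $B$, and $F_m$ are evaluated at $t=\gamma(h\tau)$.

By \eqref{eq:tame}, $U$ is bounded in $X^k$ on the disc. By \eqref{eq:timeder}, the $j$th time derivatives of the coefficients are bounded in $H^{k-2j}\subset C^{k-d-2j}$ for $j\le J+1$. We expand the coefficients and $e^{ih\tau/r}$ in powers of $h\tau$ up to order $J$. The $j$th Taylor coefficients belong to $C^{k-d-2j}$, and the remainders are $O((h\tau)^{J+1})$ in $C^{s+1}$.

Now equate the powers $h^0,\dots,h^J$ in \eqref{eq:amp}. At order $j$, the first equation prescribes $\mathcal Ta_j$ in terms of $a_l,z_l$ with $l<j$. The second then gives $z_j$ explicitly. We solve along the characteristics of $\mathcal T$, with $a_0=m_0$ and $a_j=0$ for $j\ge1$ at $\tau=0$. Order zero yields \eqref{eq:a0}. At order one we use
\[
b(\gamma(h\tau))=b(0)+ih\tau\,\partial_tb(0)+O(h^2\tau^2),\qquad -ie^{ih\tau/r}=-i+h\tau/r+O(h^2\tau^2),
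\]
and obtain \eqref{eq:a1}.

Each order costs at most two derivatives. Integration along characteristics preserves joint regularity in $(x,\tau,\omega)$ and bounds of the form $Ce^{C\tau}$. Thus $a_j,z_j\in C^{k-d-2j}$ with such bounds. Since $q\ge100d$, we have $k-d-2J\ge M+1\ge s+3$.

\smallskip\noindent\textbf{Step 2: The residual.}
The truncated sums satisfy \eqref{eq:amp} up to $O(h^{J+1}e^{C\tau})$ in $C^s(\T^d)$. By \eqref{eq:gamma},
\[
\bigl|e^{-\gamma(\sigma)|\xi|^2}\bigr|\,e^{C\tau}\le e^{C\tau-2\tau^2/(\pi^2r)}\le C .
\]
Let $E(\sigma)$ be the difference inside the norm in \eqref{eq:wkb}. It solves the equations in \eqref{eq:lin} along the arc, with a source of size $O(|\xi|^{s-J})$ in $X^{s-1}$. Its second component vanishes at $\sigma=0$. Its first component is $O(|\xi|^{s+1}e^{C|\xi|-2r|\xi|^2})$ in $H^{s+1}$ at $\sigma=\pi r$.

\smallskip\noindent\textbf{Step 3: Stability along the arc.}
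Since $\Re\gamma$ is increasing, Duhamel's formula holds along the arc, forward for the second component and backward for the first. Put $\theta=\sigma/r$ and
\[
\mathcal E=\sup_{0<\theta<\pi}(\sin\theta)^{1/2}\|E(r\theta)\|_{X^s}<\infty .
\]
We claim that
\[
\int_0^\pi|\cos\theta-\cos\theta'|^{-1/2}(\sin\theta')^{-1/2}\dd\theta'\le C(\sin\theta)^{-1/2}.
\]
By symmetry, assume $\theta\le\pi/2$. The part $\theta'>3\pi/4$ is bounded. On the rest, $|\cos\theta-\cos\theta'|\ge c|\theta^2-\theta'^2|$. The substitution $\theta'=\theta y$ then gives the bound $C\theta^{-1/2}\int_0^\infty|1-y^2|^{-1/2}y^{-1/2}\dd y$, and the last integral is finite.

The lower-order terms in \eqref{eq:lin} form the operator $\cN'(U):X^s\to X^{s-1}$, whose norm is bounded independently of $r$. Hence \eqref{eq:heat} and the claim yield
\[
\mathcal E\le C|\xi|^{s-J}+C_0\sqrt r\,\mathcal E,
\]
with $C_0$ independent of $r$. For small $r$ it follows that $\mathcal E\le C|\xi|^{s-J}$. Finally, apply Duhamel's formula in $X^{s-1}$, using only the first bound in \eqref{eq:heat} and the integrability of $(\sin\theta)^{-1/2}$. This gives \eqref{eq:wkb}.
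\end{proof}

Next, we show that the nonlinear interactions contribute only to the slowly varying part and the remainder in Definition~\ref{def:symbol}.

\begin{proof}[Proof of Proposition~\ref{prop:sym}]
\textbf{Step 1: Removing the high frequencies.}
Let $\varphi_\lambda=-\varepsilon\sum_{|\xi|>\Lambda}\widehat G(\xi)e^{i\xi\cdot x}$. This function is real, and
\[
\|\varphi_\lambda\|_{H^s}^2\le C\Lambda^{-2(k-s)}\le C\lambda^{-q-2}.
\]
Since $\varphi\mapsto U[\varphi]$ is bounded and holomorphic, Taylor's formula gives
\begin{equation}\label{eq:taylor}
U=U[\varphi_\lambda]+\varepsilon\sum_{|\xi|>\Lambda}\widehat G(\xi)(w_\xi,\mu_\xi)+O(\lambda^{-q-2})
\end{equation}
in $X^{s-1}$, uniformly on $\overline{\mathbb D_r}$. On the arc, we replace $(w_\xi,\mu_\xi)$ by its approximation from \eqref{eq:wkb}. By \eqref{eq:cxi}, the total error is at most
\[
C\sum_{|\xi|>\Lambda}|\xi|^{\frac12-q+s-J}\le C\Lambda^{d+\frac12-q+s-J}\le C\lambda^{-q-2}.
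\]
The last inequality holds because $\frac9{10}(\frac54q-2d-\frac{11}2)\ge q+2$ for $q\ge100d$. The norm of $X^{s-1}$ controls $(Du,m)$ uniformly in $x$.

\smallskip\noindent\textbf{Step 2: The slowly varying part.}
The function $m_0e^{\varphi_\lambda}$ equals $\bar m\exp\bigl(\varepsilon\sum_{|\xi|\le\Lambda}\widehat G(\xi)e^{i\xi\cdot x}\bigr)$. By the Moser estimate, its $H^{s+n}$ norm is at most $C\Lambda^n$. Then \eqref{eq:tame} gives
\begin{equation}\label{eq:slow}
\bigl\|D^n(Du[\varphi_\lambda],m[\varphi_\lambda])\bigr\|_\infty\le C\Lambda^n,\qquad n\le2N .
\end{equation}
By \eqref{eq:timeder}, $\|\partial_t^nm[\varphi_\lambda]\|_\infty\le C\Lambda^{2n}$ for $n\le N$. Taking $S_\lambda(\sigma)=m[\varphi_\lambda](0,\gamma(\sigma))$ proves (1).

For (2), take $S_\lambda=\Phi\bigl(x,m_0e^{\varphi_\lambda},Du_1[\varphi_\lambda](0),Du_2[\varphi_\lambda](0)\bigr)$. Its arguments are real, and \eqref{eq:slow} gives the required bounds. Expand $\Phi$ to first order about $(m_0,Du_1(0),Du_2(0))$. The error is $O(\|\varphi_\lambda\|_{H^s}^2)$. Now use Step 1 at $t=0$ for both games, together with $D(h^2ze^{i\xi\cdot x})=he^{i\xi\cdot x}\nabla_hz$. This yields \eqref{eq:Phisym}.
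\end{proof}

We turn to the only probabilistic part of the argument.

\begin{proof}[Proof of Lemma~\ref{lem:lln}]
By countability, it suffices to fix $\chi$, a compact set containing the supports, and, in the temporal case, a compact interval of values of $\rho$.

\smallskip\noindent\textbf{Step 1: The diagonal.}
For a function $A$, the expression on the left of \eqref{eq:lln} is $\lambda^{-d}\sum_{\xi,\xi'}Q_{\xi\xi'}c_\xi\overline{c_{\xi'}}$, where
\[
Q_{\xi\xi'}=\int_YA(y,\xi/\lambda)\chi(y,\xi'/\lambda)e^{i(\rho\Theta(y,\xi)-\Theta(y,\xi'))}\dd y .
\]
The phase is linear in $y$. Since $|\xi'|>\lambda$ on the support of $\chi$, its gradient has modulus at least $\bigl|\sqrt\rho\,|\xi|-|\xi'|\bigr|$ in both cases. One integration by parts gives
\begin{equation}\label{eq:Q}
|Q_{\xi\xi'}|\le C\|A\|_{C^1}\bigl(1+\bigl|\sqrt\rho\,|\xi|-|\xi'|\bigr|\bigr)^{-1}.
\end{equation}
For $A_\lambda\to A$, the sum $\lambda^{-d}\sum_\xi Q_{\xi\xi}$ converges to the right side of \eqref{eq:lln}. If $\rho=1$ it is a Riemann sum, and if $\rho\ne1$ it is $O(\lambda^{-1})$ by \eqref{eq:Q}. It remains to control
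\[
Z_\lambda(A,\rho)=\lambda^{-d}\sum_{\xi,\xi'}Q_{\xi\xi'}\bigl(c_\xi\overline{c_{\xi'}}-\delta_{\xi\xi'}\bigr).
\]

\smallskip\noindent\textbf{Step 2: A fixed amplitude.}
For deterministic $A$, this variable is centered. Wick's formula gives $\E|Z_\lambda|^2\le2\lambda^{-2d}\sum|Q_{\xi\xi'}|^2$. There are $O(\lambda^d)$ relevant values of $\xi$, and a spherical shell of unit thickness contains $O(\lambda^{d-1})$ relevant values of $\xi'$. Therefore \eqref{eq:Q} implies
\[
\E|Z_\lambda|^2\le C\|A\|_{C^1}^2\lambda^{-1},\qquad \E|Z_\lambda|^4\le C\|A\|_{C^1}^4\lambda^{-2}.
\]
In the temporal case, $\partial_\rho Z_\lambda(A,\rho)=\lambda Z_\lambda(-iy|\eta|^2A,\rho)$. Moreover,
\[
\sup_\rho|Z_\lambda|^4\le C\int\bigl(|Z_\lambda|^4+|Z_\lambda|^3|\partial_\rho Z_\lambda|\bigr)\dd\rho .
\]
By H\"older's inequality, in both cases,
\begin{equation}\label{eq:suprho}
\E\sup_\rho|Z_\lambda(A,\rho)|\le C\|A\|_{C^1}\lambda^{-1/4}.
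\end{equation}

\smallskip\noindent\textbf{Step 3: All amplitudes.}
Extend $A$ periodically from a fixed box in its nonperiodic variables, and expand it in a Fourier series with exponentials $e_n$. Let $\vartheta$ be a fixed cutoff equal to one on the supports and supported in that box. Then $A=\sum_n\widehat A_n\vartheta e_n$, with $|\widehat A_n|\le C\|A\|_{C^{2d+2}}(1+|n|)^{-2d-2}$. The index $n$ has at most $2d$ components. Applying \eqref{eq:suprho} to each $\vartheta e_n$, we obtain
\[
\E\sup_{\|A\|_{C^{2d+2}}\le1}\ \sup_\rho|Z_\lambda(A,\rho)|\le C\lambda^{-1/4}\sum_n(1+|n|)^{-2d-1}\le C\lambda^{-1/4}.
\]
This is summable over the powers of $2$. Hence the double supremum tends to zero almost surely.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:detect}]
Let $S$ have a temporal symbol $\alpha$ of order $\ell$. We claim that, for every $\rho>0$,
\begin{equation}\label{eq:limit}
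\lim_{\lambda\to\infty}\lambda^{q+\ell-d}\int_YK_\lambda^\chi(y)\,S\Bigl(\frac{\rho y}\lambda\Bigr)\dd y
=\frac{\mathbf 1_{\{\rho=1\}}}{(2\pi)^d}\iint\chi\,\frac{e^{-y^2|\eta|^2/(2r)}}{|\eta|^{q+\ell}}\,\alpha\Bigl(|\eta|y,\frac\eta{|\eta|},0\Bigr)\dd y\dd\eta .
\end{equation}
For a spatial symbol, we claim the same formula with $S(y)$ on the left and the integrand $\chi|\eta|^{-q-\ell}\alpha(y,\eta/|\eta|,0)$ on the right. Assertion (1) follows by letting $\chi$ vary. For (2), apply \eqref{eq:limit} to $S$ with the ratio $1$ and to $\widetilde S$ with the ratio $\rho$. The left sides agree, and the first limit is nonzero for some $\chi$. Hence $\rho=1$.

\smallskip\noindent\textbf{Step 1: The remainder and the slowly varying part.}
By \eqref{eq:cxi}, the moduli of the coefficients in $K_\lambda^\chi$ have sum $O(\lambda^{d+1/2})$. Including the prefactor, their total weight is $O(\lambda^{q+3/2})$. The remainder in Definition~\ref{def:symbol} thus contributes $O(\lambda^{-1/2})$.

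Each phase in $K^\chi_\lambda$ has gradient of modulus at least $\lambda$. A derivative in $y$ of the slowly varying part costs $\Lambda^2/\lambda\le\Lambda$ in the temporal case and $\Lambda$ in the spatial case. After $N$ integrations by parts, this part contributes $O(\lambda^{q+3/2-N/10})$, which tends to zero.

\smallskip\noindent\textbf{Step 2: Frequencies outside the band.}
Write $\eta=\xi/\lambda$. In the temporal case,
\[
e^{-\gamma(\rho y/\lambda)|\xi|^2}=e^{i\rho\Theta(y,\xi)}e^{-g_\lambda(y)|\eta|^2},\qquad g_\lambda(y)=\lambda^2\gamma(\rho y/\lambda)-i\lambda\rho y .
\]
By \eqref{eq:gamma} and the formula for $\gamma$, the functions $g_\lambda$ converge to $\rho^2y^2/(2r)$ with all derivatives on compact sets. On the support of $\chi$, the variable $y$ is bounded away from $0$ and $\infty$. Consequently, the first $M$ derivatives in $y$ of $e^{-g_\lambda|\eta|^2}\alpha(\rho|\eta|y,\omega,h)$ are bounded there uniformly in $\xi$ and $\lambda$. The corresponding bound in the spatial case is immediate.

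Choose $\zeta\in C_c^\infty(\R^d\setminus\{0\})$ equal to one where $1/2\le\sqrt\rho\,|\eta|\le3$, and split the sum over $\xi$ using $\zeta(\eta)$ and $1-\zeta(\eta)$. In the second part, $\bigl|\sqrt\rho\,|\xi|-|\xi'|\bigr|\ge\lambda/2$. After $M$ integrations by parts, its contribution is at most
\[
C\lambda^{q+3/2-M}\sum_{|\xi|>\Lambda}|\widehat G(\xi)|\le C\lambda^{q/10+d+2-M}\longrightarrow0 .
\]

\smallskip\noindent\textbf{Step 3: The main term.}
For large $\lambda$, the part containing $\zeta$ is exactly the left side of \eqref{eq:lln}. In the temporal case the amplitude is
\[
A_\lambda(y,\eta)=\zeta(\eta)(\lambda^{-2}+|\eta|^2)^{-q/2}|\eta|^{-\ell}e^{-g_\lambda(y)|\eta|^2}\alpha\Bigl(\rho|\eta|y,\frac\eta{|\eta|},\frac1{\lambda|\eta|}\Bigr),
\]
multiplied by a cutoff in $y$ that equals one on the support of $\chi$. In the spatial case the exponential is absent, and the first argument of $\alpha$ is $y$. Since $M\ge2d+2$, these amplitudes converge in $C^{2d+2}$. Lemma~\ref{lem:lln} proves the claim.
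\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
In (1), the zero function has the symbol \eqref{eq:Phisym}. Proposition~\ref{prop:detect} gives $\partial_m\Phi=0$. We may then divide the symbol by $h$ and apply the proposition again. By \eqref{eq:a0}, this yields
\[
\tfrac i2\,m_0\,\omega\cdot\bigl(\partial_mF_1\,D_{p_1}\Phi+\partial_mF_2\,D_{p_2}\Phi\bigr)=0
\]
for every unit vector $\omega$, which proves (1).

For (2), recall that $\partial_mF_1>0$. By (1), the first derivatives of $\Phi$ in $(m,p)$ also vanish at $(x,m_0(x),Du_1(x,0))$ for every $x$. By induction, so do its derivatives in $(m,p)$ of every order. For each fixed $x$, analyticity on the connected set $(0,\infty)\times\R^d$ gives $\Phi(x,\cdot,\cdot)=0$.
\end{proof}

The last ingredient is uniqueness when both unknowns are prescribed at the initial time. Results of this kind for MFGs appear in \cite{KLL}. We include the short proof, which follows the classical weighted energy method for backward uniqueness \cite{LM}.

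\begin{lemma}[Uniqueness from the initial state]\label{lem:cauchy}
Two equilibria with the same admissible $(\nu,H,F)$, the same $m_0$ as above, and the same $u(0)$ coincide.
\end{lemma}

\begin{proof}
Take $\nu=1$ and $T'<T$. The difference $W$ of the two vectors $(Du,m)$ belongs to $C([0,T'];H^2)\cap C^1([0,T'];L^2)$ and satisfies
\[
W(0)=0,\qquad |\partial_tW-\Sigma\Delta W|\le C(|W|+|DW|),\qquad \Sigma=\operatorname{diag}(-I_d,1).
\]
Let $\phi(t)=Le^{-\beta t}$ with $L,\beta>0$, and put $\mathcal A=\Sigma\Delta+\phi'$. If $v$ vanishes at $0$ and $T'$, then integration by parts gives, with norms in $L^2(\T^d)$,
\[
\int_0^{T'}\|\partial_tv-\mathcal Av\|^2\dd t\ge\int_0^{T'}\bigl(\|\mathcal Av\|^2+\beta|\phi'|\,\|v\|^2\bigr)\dd t .
\]
Also $\|Dv\|^2\le\|\mathcal Av\|\|v\|+|\phi'|\|v\|^2$. If $L$ is so large that $|\phi'|\ge1+\beta$, it follows that
\[
\int_0^{T'}\bigl(\|v\|^2+\|Dv\|^2\bigr)\dd t\le\frac2\beta\int_0^{T'}\|\partial_tv-\mathcal Av\|^2\dd t .
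\]
Apply this to $v=e^\phi\vartheta W$, where $\vartheta(t)=1$ on $[0,T'']$ for some $T''<T'$ and $\vartheta(T')=0$. For a large fixed $\beta$, the lower-order terms are absorbed. We obtain
\[
\int_0^{T''}e^{2\phi}\|W\|^2\dd t\le Ce^{2\phi(T'')},
\]
with $C$ independent of $L$. Letting $L\to\infty$ gives $W=0$ on $[0,T'']$. Since $T''<T$ is arbitrary, the densities and the gradients agree. The first equation in \eqref{eq:mfg} then shows that the value functions agree.
\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $G$ be typical and $x_*=0$. Superscripts distinguish the coefficients and amplitudes of the two games. We use twice the following observation.
\begin{equation}\label{eq:radial}
\text{If $v:\R^d\to\R^d$ is $\Z^d$-periodic and $y\cdot v(y)=0$ for all $y$, then $v=0$.}
\end{equation}
Indeed, comparing $y$ with $y+n$ gives $n\cdot v(y)=0$ for every $n\in\Z^d$.

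\smallskip\noindent\textbf{Step 1: The viscosity.}
By Proposition~\ref{prop:ext}, both records are analytic on $(0,T)$, so they agree there. Normalize each viscosity to one by rescaling time in its own game, and put $\rho=\nu_2/\nu_1$. The rescaled densities satisfy $m_1(0,t)=m_2(0,\rho t)$ for small $t>0$. By the identity theorem and continuity, this equality holds on $\overline{\mathbb D_r}$ for small $r$. Since $\rho\gamma_r(\sigma)=\gamma_{\rho r}(\rho\sigma)$, we have
\[
m_1(0,\gamma_r(\sigma))=m_2(0,\gamma_{\rho r}(\rho\sigma)).
\]
The amplitude $a_0^{(1)}$ is positive. Propositions~\ref{prop:sym}(1) and~\ref{prop:detect}(2) give $\rho=1$. From now on $\nu_1=\nu_2=1$, and both games use the same radius.

\smallskip\noindent\textbf{Step 2: The initial strategies.}
The zero function has the temporal symbol $\varepsilon(a^{(1)}-a^{(2)})|_{x=0}$. By Proposition~\ref{prop:detect}(1), $a_0^{(1)}=a_0^{(2)}$ at $x=0$. Taking logarithms in \eqref{eq:a0} and differentiating in $\tau$, we find
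\[
\omega\cdot(b^{(1)}-b^{(2)})(-2\tau\omega,0)=0\qquad\text{for all }\tau\ge0,\ |\omega|=1 .
\]
By \eqref{eq:radial}, $b^{(1)}(0)=b^{(2)}(0)$ on $\T^d$. In particular, the two games have the same amplitude $a_0$ at every $x$.

\smallskip\noindent\textbf{Step 3: The Hamiltonian and the coupling.}
By Assumption~\ref{ass:game}, $D_pH_2(x,\cdot)$ is an analytic diffeomorphism of $\R^d$. Define $P(x,p)$ by
\begin{equation}\label{eq:P}
D_pH_2(x,P(x,p))=D_pH_1(x,p).
\end{equation}
Then $P$ is smooth, and it is analytic in $p$. Step 2 says that $Du_2(0)=P(x,Du_1(0))$. Apply Lemma~\ref{lem:rigid}(1) to the components of $p_2-P(x,p_1)$. We obtain
\[
\partial_mF_2(x,m)\,I_d=\partial_mF_1(x,m)\,D_pP(x,p)
\]
at $(m,p)=(m_0(x),Du_1(x,0))$. By Lemma~\ref{lem:rigid}(2), this identity holds for all $(x,m,p)$. Hence there are a smooth function $\kappa>0$ and a smooth vector field $v$ such that
\[
\partial_mF_2=\kappa(x)\,\partial_mF_1,\qquad P(x,p)=\kappa(x)p+v(x).
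\]

If $H_1=H_2$, then $P(x,p)=p$, so $\kappa=1$ and $v=0$. If $d\ge2$, we use that $Du_2(0)=\kappa Du_1(0)+v$ is a gradient. For $i\ne j$, the function
\[
\partial_i\kappa\;p_j-\partial_j\kappa\;p_i+\partial_iv_j-\partial_jv_i
\]
vanishes at $p=Du_1(x,0)$. By Lemma~\ref{lem:rigid}(2), it vanishes for all $p$. Thus $\kappa$ is constant.

In either case, set $\psi=u_2(0)-\kappa u_1(0)$. Then $D\psi=v$, so $\psi$ is smooth, and it is constant if $H_1=H_2$. The expression
\[
R=H_2(x,\kappa p+D\psi)-F_2(x,m)-\kappa\bigl(H_1(x,p)-F_1(x,m)\bigr)-\Delta\psi
\]
has zero derivatives in $p$ and $m$. It is therefore a function of $x$ alone.

\smallskip\noindent\textbf{Step 4: The spatial cost.}
Differentiating \eqref{eq:P} gives $\kappa D_p^2H_2(x,P)=D_p^2H_1(x,p)$. Hence the matrix $F_m(0)B(0)$ is the same for both games. Put $v_1=\partial_t(b^{(2)}-b^{(1)})(0)$. Subtracting the two equations \eqref{eq:a1} yields
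\[
i\,\mathcal T\bigl(a_1^{(2)}-a_1^{(1)}\bigr)=\tau\,(\omega\cdot v_1)\,a_0 .
\]
Since $\mathcal Ta_0=0$, integration along the ray gives
\[
\bigl(a_1^{(2)}-a_1^{(1)}\bigr)(0,\tau,\omega)=-i\,a_0(0,\tau,\omega)\int_0^\tau(\tau-\tau')\,\omega\cdot v_1(-2\tau'\omega)\dd\tau' .
\]
By Step 2, $\varepsilon h^{-1}(a^{(2)}-a^{(1)})|_{x=0}$ is a temporal symbol of order $1$ of the zero function. Proposition~\ref{prop:detect}(1) shows that the last integral vanishes. Differentiating twice in $\tau$ and using \eqref{eq:radial}, we conclude that $v_1=0$.

Now let $w=u_2-\kappa u_1-\psi$. Then $w(0)=0$, and the equations for $u_1$ and $u_2$ give $\partial_tw(0)=R$. By \eqref{eq:P}, $b^{(1)}=D_pH_2(x,Du_2-Dw)$. Therefore
\[
0=v_1=D_p^2H_2(x,Du_2(0))\,DR .
\]
Thus $R$ is a constant $c$, which is the first identity in \eqref{eq:gauge}.

\smallskip\noindent\textbf{Step 5: The equilibrium and the terminal cost.}
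By that identity, $(\kappa u_1+\psi+ct,m_1)$ solves the equations of the second game. It agrees with $(u_2,m_2)$ at $t=0$. Lemma~\ref{lem:cauchy} shows that the two pairs agree at all times. Evaluation at the terminal time gives the second identity in \eqref{eq:gauge}. Undoing the common rescaling of time completes the proof.
\end{proof}

\end{document}
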